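\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Simple $0.385$-Approximation for Submodular Maximization Subject to a Cardinality Constraint, with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many selection tasks in machine learning ask to maximize a non-negative, non-monotone submodular function over the subsets of size at most $k$ of an $n$-element ground set. Tukan, Mualem and Feldman showed that a $0.385$-approximation for this problem can be found with $O(n+k^2)$ value queries. We give a short and self-contained proof of their theorem. The proof splits the ground set into random blocks once, and then runs a local search and a guided greedy algorithm that each inspect one block per iteration. It needs no initial solution, continuous extension or rounding, and one calculation covers every $k\ge 2$. The resulting algorithm makes only $O(n)$ queries.
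\end{abstract}

\section{Introduction}

A good summary of a large dataset should be small, representative and free of repetition. The quality of a summary is commonly modeled by a set function $f\colon 2^{\cN}\to\mathbb{R}_{\ge0}$ with diminishing returns. Writing $f(u\mid X)\triangleq f(X\cup\{u\})-f(X)$, this means that $f(u\mid X)\ge f(u\mid Y)$ whenever $X\subseteq Y\subseteq\cN$ and $u\notin Y$. Such functions are called \emph{submodular}. We study the problem of maximizing $f$ over sets of size at most $k$. The cost of an algorithm is the number of values of $f$ that it queries, as a function of $k$ and $n=|\cN|$.

When $f$ is monotone, the problem is well understood. The greedy algorithm has ratio $1-1/e$~\cite{NWF78}, this ratio is optimal~\cite{NW78}, and $O_\eps(n)$ queries suffice to come within $\eps$ of it~\cite{BFS17,MBKVK15}.

Penalizing repetition tends to destroy monotonicity, and then less is known. Buchbinder and Feldman obtained the ratio $0.385$ by using a local optimum to guide a continuous greedy algorithm~\cite{BF19}, and later reached $0.401$~\cite{BF24}. The latter result has recently been derandomized~\cite{CLSZ26}. For hardness results, see~\cite{FK26,Qi22}.

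These algorithms make a large polynomial number of queries. Among the fast algorithms, Random Greedy~\cite{BFNS14} has ratio $1/e$ with $O(nk)$ queries, and its sampling variant~\cite{BFS17} has ratio $1/e-\eps$ with $O_\eps(n)$ queries. Tukan, Mualem and Feldman~\cite{TMF24} combined sampling with the guiding idea of~\cite{BF19} to get the ratio $0.385$ with $O(n+k^2)$ queries, and asked whether a linear bound is possible.

\subsection{Our contribution}

We give a simpler proof of the main theorem of~\cite{TMF24}. The proof also removes the $k^2$ term, which answers their question as far as queries are concerned (Theorem~\ref{thm:main}). We keep the plan of~\cite{BF19,TMF24}, namely a local search followed by a guided greedy algorithm. The simplification comes from three changes.
\begin{itemize}
\item \emph{The loss due to sampling is paid once, in advance.} A variance bound shows that splitting $\cN$ into random blocks of bounded capacity nearly preserves the optimum. After that, a random block costs $O_\eps(n/k)$ queries to inspect, and the usual one-step inequalities hold with no error term. This replaces two separate sampling analyses used in~\cite{TMF24}, one of which is imported from~\cite{BFS17}.
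\item \emph{Local optimality is needed only in expectation.} The local search can therefore start from the empty set, and its analysis is one telescoping sum. The initial approximation algorithm, the test of the output, the repetitions and the failure event all disappear.
\item \emph{The discrete bound is evaluated directly.} Bernoulli's inequality gives the ratio for every $k\ge2$, with no $O(1/k)$ loss. This removes the reduction for small $k$ via an auxiliary function and pipage rounding, as well as the appeal to the numerical optimization of~\cite{BF19}.
\end{itemize}
The proof invokes no earlier result on submodular maximization. Our aim is a simple argument, and we make no claim about empirical performance. The query bound is $O(n/\eps^3)$ with $\eps=1/4000$, so the hidden constant is large.

\textbf{Remark.} Independently of~\cite{TMF24}, Chen, Nath, Peng and Kuhnle~\cite{CNPK24} analyzed a guided Random Greedy algorithm. They obtain the ratio $0.385-\eps$ for $k\ge1/\eps$, using an initial constant approximation and $O(nk/\eps)$ queries. We follow them in analyzing the greedy phase by one-step recurrences, which avoids the Lov\'asz extension. Several other ingredients are also borrowed. Ranking swaps by a difference of marginals appears in both~\cite{CNPK24} and~\cite{TMF24}, returning a random iterate of the local search appears in~\cite{TMF24}, and local optimality up to an additive error appears in~\cite{BF24b}. Inspecting one random part per iteration is used for partition matroids in~\cite{KOSS26}, and spreading an optimal solution over random blocks is familiar from submodular secretary algorithms~\cite{BHZ13}.

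\section{Preliminaries}

Throughout, $f$ is non-negative and submodular, and $\OPT$ is a set of maximum value among the sets of size at most $k$. We abbreviate $X\cup\{u\}$ to $X+u$ and $X\setminus\{u\}$ to $X-u$. Submodularity is equivalent to the inequality $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq\cN$. By adding or removing elements one at a time, it also gives
\begin{equation}\label{eq:basic}
\sum_{u\in Y}f(u\mid X)\ge f(X\cup Y)-f(X)
\quad\text{and}\quad
\sum_{v\in X\setminus Y}f(v\mid X-v)\le f(X)-f(X\cap Y).
\end{equation}
We assume $2\le k\le n$. A larger $k$ can be replaced by $n$, and for $k=1$ exhaustive search takes $n+1$ queries.

\section{Method}

This section describes the algorithm and proves Theorem~\ref{thm:main}. The algorithm has a parameter $\eps\in(0,1/3)$ and works in three steps.
\begin{enumerate}
\item \textbf{Random Blocks:} Split $\cN$ at random into blocks of equal size, and divide the budget $k$ equally among them.
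\item \textbf{Local Search (Algorithm~\ref{alg:local}):} Find a set $Z$ that is, in expectation, almost locally optimal with respect to changes inside a block.
\item \textbf{Guided Greedy (Algorithm~\ref{alg:greedy}):} Build a second set $S$ greedily, avoiding $Z$ during the first iterations.
\end{enumerate}
The output is whichever of $Z$ and $S$ has the larger value. The next three subsections state the guarantees of these steps, which are proved in Appendix~\ref{app:proofs}. Subsection~\ref{ssc:main} combines them.

\subsection{Random blocks}\label{ssc:blocks}

Define the number of blocks $b$, the capacity $m$ of a block, and the total capacity $r$ by
\[
b=\max\{1,\lfloor\eps^2k\rfloor\},\qquad m=\lfloor k/b\rfloor,\qquad r=bm .
\]
Note that $2\le r\le k$ and $b\ge\eps^2k/2$. We add fewer than $b$ dummy elements to $\cN$ to make its size divisible by $b$. These elements are ignored by $f$ and are deleted from the output. We then choose a uniformly random partition of $\cN$ into blocks $\cN_1,\dots,\cN_b$ of equal size. This size is $\lceil n/b\rceil=O(n/(\eps^2k))$.

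A set is \emph{balanced} if it has at most $m$ elements in every block. In particular, a balanced set has size at most $k$. Let $O$ be a balanced set of maximum value.

\begin{theorem}\label{thm:blocks}
Over the choice of the partition, $\E{f(O)}\ge(1-2\eps)f(\OPT)$.
\end{theorem}

In the next two subsections the partition, and hence $O$, is fixed.

\subsection{Fast local search}

We measure how far a balanced set $Z$ is from local optimality by
\[
\Delta(Z)\triangleq\max_{C\text{ balanced}}\bigl[f(Z\cup C)+f(Z\cap C)-2f(Z)\bigr].
\]
The choices $C=Z$, $C=O$ and $C=O\cap Z$ give, respectively,
\begin{equation}\label{eq:local}
\Delta(Z)\ge0,\qquad f(O\cap Z)+f(O\cup Z)\le 2f(Z)+\Delta(Z),\qquad f(O\cap Z)\le f(Z)+\Delta(Z).
\end{equation}

\begin{theorem}\label{thm:local}
Algorithm~\ref{alg:local} makes $O(n/\eps^3)$ queries and returns a balanced set $Z$ with $\E{\Delta(Z)}\le\eps f(O)$.
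\end{theorem}

Given a balanced set $Z$, a \emph{move} in block $\cN_j$ adds at most one element $u\in\cN_j\setminus Z$ and removes at most one element $v\in\cN_j\cap Z$, so that the set remains balanced. The \emph{score} of the move is $f(u\mid Z)-f(v\mid Z-v)$, where the term of a missing element is zero. Thus, doing nothing is a move of score $0$. All the scores in a block can be computed from $|\cN_j|+1$ queries.

\begin{algorithm}[ht]
\DontPrintSemicolon
$Z_0\gets\emptyset$ and $L\gets\lceil r/\eps\rceil$.\;
\For{$i=0$ \KwTo $L-1$}{
  Draw $j\in\{1,\dots,b\}$ uniformly at random.\;
  Obtain $Z_{i+1}$ from $Z_i$ by a move of maximum score in $\cN_j$.\;
}
\Return $Z_T$ for a uniformly random $T\in\{0,\dots,L-1\}$.\;
\caption{\textsc{Block-Local-Search}}\label{alg:local}
\end{algorithm}

\subsection{Guided stochastic greedy}

Algorithm~\ref{alg:greedy} runs for $r$ iterations, each of which is a step of Random Greedy inside a random block. During the first $s$ iterations, the elements of $Z$ are forbidden. To state its guarantee, let
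\[
q=\frac{r}{r-1},\qquad Q=q^{r-1},\qquad A=\frac1r\sum_{i=0}^{s-1}q^i=\frac{q^s-1}{q},\qquad B=\Bigl(1-\frac sr\Bigr)q^s .
\]

\begin{theorem}\label{thm:greedy}
Given a set $Z\subseteq\cN$ and an integer $0\le s\le r$, Algorithm~\ref{alg:greedy} makes $O(n/\eps^2)$ queries and returns a set $S$ of size at most $k$ with
\[
Q\cdot\E{f(S)}\ \ge\ (A+B)f(O)-A\,f(O\cap Z)-(A+B-1)f(O\cup Z).
\]
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
$S_0\gets\emptyset$.\;
\For{$i=0$ \KwTo $r-1$}{
  $U_i\gets\cN\setminus Z$ if $i<s$, and $U_i\gets\cN$ otherwise.\;
  Draw $j\in\{1,\dots,b\}$ uniformly at random.\;
  Find a set $M_j\subseteq\cN_j\cap U_i$ of size at most $m$ that maximizes $\sum_{u\in M_j}f(u\mid S_i)$.\;
  With probability $|M_j|/m$, set $S_{i+1}\gets S_i+u$ for a uniformly random $u\in M_j$. Otherwise, set $S_{i+1}\gets S_i$.\;
}
\Return $S_r$.\;
\caption{\textsc{Block-Guided-Greedy}$(Z,s)$}\label{alg:greedy}
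\end{algorithm}

Ties are broken by a fixed rule. The output need not be balanced, but it is feasible because each of the $r\le k$ iterations adds at most one element.

\subsection{$0.385$-Approximation guarantee}\label{ssc:main}

We can now prove the main theorem of~\cite{TMF24}, with $O(n)$ in place of $O(n+k^2)$.

\begin{theorem}[Approximation guarantee]\label{thm:main}
There is a randomized algorithm that, for every integer $k\ge1$ and every non-negative submodular function $f\colon2^{\cN}\to\mathbb{R}$, returns a set of size at most $k$ whose expected value is at least $0.385\,f(\OPT)$. It makes $O(n)$ queries in every execution.
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
Split $\cN$ into random blocks as in Subsection~\ref{ssc:blocks}.\;
$Z\gets\textsc{Block-Local-Search}$.\;
$S\gets\textsc{Block-Guided-Greedy}(Z,s)$, where $s=\lceil\tau(r-1)\rceil$ and $\tau=0.373$.\;
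\Return the set of larger value among $Z$ and $S$.\;
\caption{A $0.385$-approximation with linearly many queries}\label{alg:main}
\end{algorithm}

The theorem is the case $\eps=1/4000$ of the next lemma, because $627/1627>0.3853$ and $0.3853\cdot(1-3/4000)>0.385$.

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} makes $O(n/\eps^3)$ queries and returns a set of size at most $k$ whose expected value is at least $\frac{627}{1627}(1-3\eps)f(\OPT)$.
\end{lemma}

\begin{proof}
The bounds on the size and on the number of queries come from Theorems~\ref{thm:local} and~\ref{thm:greedy}. Condition on the partition and on $Z$, and let $V$ be the conditional expected value of the output. Then $V\ge f(Z)$ and $V\ge\E{f(S)}$. Write $x=f(O\cap Z)$, $y=f(O\cup Z)$ and $\Delta=\Delta(Z)$.

We have $A+B\ge1$ because $q\ge1$, and $B\le1$ because $1-s/r\le(1-1/r)^s=q^{-s}$. Hence, Theorem~\ref{thm:greedy} and~\eqref{eq:local} give
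\begin{align*}
QV&\ge(A+B)f(O)-(A+B-1)(x+y)-(1-B)x\\
&\ge(A+B)f(O)-(A+B-1)(2V+\Delta)-(1-B)(V+\Delta).
\end{align*}
Rearranging,
\begin{equation}\label{eq:combined}
(Q-1+2A+B)\,V\ \ge\ (A+B)f(O)-A\Delta\ \ge\ (A+B)\bigl(f(O)-\Delta\bigr).
\end{equation}

We claim that
\begin{equation}\label{eq:scalar}
\tau A+B\ \ge\ Q^\tau-\tau\ \ge\ (1-\tau)(Q-1).
\end{equation}
For the first inequality, let $\theta=s-\tau(r-1)\in[0,1)$. Bernoulli's inequality gives $1-\theta/r\ge(1-1/r)^\theta=q^{-\theta}$, and so
\[
\tau A+B=q^s\Bigl(1-\frac\theta r\Bigr)-\frac\tau q\ \ge\ q^{s-\theta}-\tau=Q^\tau-\tau .
\]
For the second inequality, note that $Q=(1+\frac1{r-1})^{r-1}\in[1,e]$. As $Q^\tau$ is concave in $Q$, it suffices to check the two endpoints. The case $Q=1$ is clear, and for $Q=e$ we have
\[
e^\tau-\tau\ \ge\ 1+\tau^2/2+\tau^3/6\ >\ 1.078\ >\ 0.627\,(e-1).
\]

Adding $(1-\tau)(2A+B)$ to both ends of~\eqref{eq:scalar} yields $(2-\tau)(A+B)\ge(1-\tau)(Q-1+2A+B)$. Since $V\ge0$, Inequality~\eqref{eq:combined} now implies
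\[
V\ \ge\ \frac{1-\tau}{2-\tau}\bigl(f(O)-\Delta\bigr)=\frac{627}{1627}\bigl(f(O)-\Delta\bigr).
\]
Finally, take the expectation over $Z$ and then over the partition. By Theorems~\ref{thm:local} and~\ref{thm:blocks}, $\E{f(O)-\Delta}\ge(1-\eps)(1-2\eps)f(\OPT)\ge(1-3\eps)f(\OPT)$.
\end{proof}

\section{Conclusion}

Once the ground set is split into random blocks, the $0.385$ guarantee of~\cite{TMF24} follows from two telescoping sums and one scalar inequality, and it requires only $O(n)$ queries. It would be interesting to improve the cubic dependence on $1/\eps$, and to learn whether random blocks can also yield the ratio $0.401$ of~\cite{BF24} with linearly many queries.

\appendix

\section{Proofs of the technical theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:blocks}}

If $b=1$, then $\OPT$ is balanced and there is nothing to prove. Otherwise, $\mu\triangleq k/b\ge\eps^{-2}$. Fix a set $K\supseteq\OPT$ of size exactly $k$, and let $X_j=|K\cap\cN_j|$. Form a balanced set $R\subseteq K$ by keeping a uniformly random subset of $K\cap\cN_j$ of size $\min\{X_j,m\}$, for every $j$. By symmetry, all elements of $K$ belong to $R$ with the same probability $p$.

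The variable $X_j$ is hypergeometric with mean $\mu$ and variance at most $\mu$, so $\E{|X_j-\mu|}\le\sqrt\mu$. Since $m>\mu-1$, block $j$ discards at most $|X_j-\mu|+1$ elements of $K$. Therefore,
\[
1-p\le\frac{b(\sqrt\mu+1)}{k}=\frac1{\sqrt\mu}+\frac1\mu\le2\eps .
\]
The rest is the sampling argument of~\cite[Lemma~2.2]{FMV11}. Order the elements of $\OPT$, and let $P_u$ be the set of those that precede $u$. By submodularity,
\[
f(O)\ge f(\OPT\cap R)=f(\emptyset)+\sum_{u\in\OPT\cap R}f(u\mid P_u\cap R)\ge f(\emptyset)+\sum_{u\in\OPT\cap R}f(u\mid P_u).
\]
The expectation of the right-hand side is $f(\emptyset)+p\,(f(\OPT)-f(\emptyset))\ge p\,f(\OPT)$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

There are $O(k/\eps)$ iterations, and each makes $O(n/(\eps^2k))$ queries. Every $Z_i$ is balanced by the definition of a move.

Condition on $Z_i=Z$, and let $\sigma_j\ge0$ be the maximum score in block $j$. A move increases $f$ by at least its score. For a single addition or removal this holds with equality, and for a swap,
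\[
f(Z-v+u)-f(Z)=f(u\mid Z-v)-f(v\mid Z-v)\ge f(u\mid Z)-f(v\mid Z-v).
\]

Let $C$ be any balanced set. Inside $\cN_j$, pair the elements of $C\setminus Z$ with those of $Z\setminus C$ until one side runs out. Regard each pair as a swap, and each unpaired element as an addition or a removal. Each of these is a move for $Z$, since an unpaired addition arises only when $|Z\cap\cN_j|<|C\cap\cN_j|\le m$. There are at most $m$ of them, so their scores sum to at most $m\sigma_j$. Summing over the blocks and using~\eqref{eq:basic}, we get
\[
m\sum_{j=1}^b\sigma_j\ \ge\sum_{u\in C\setminus Z}f(u\mid Z)-\sum_{v\in Z\setminus C}f(v\mid Z-v)\ \ge\ f(Z\cup C)+f(Z\cap C)-2f(Z).
\]
As $C$ was arbitrary, the expected gain of iteration $i$ is at least $\frac1b\sum_j\sigma_j\ge\Delta(Z)/r$. Removing the conditioning and summing over $i$,
\[
\E{\Delta(Z_T)}=\frac1L\sum_{i=0}^{L-1}\E{\Delta(Z_i)}\le\frac rL\,\E{f(Z_L)-f(Z_0)}\le\eps f(O).
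\]
The last step uses $f(Z_L)\le f(O)$, $f(Z_0)\ge0$ and $L\ge r/\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}

There are $r\le k$ iterations, and each makes $O(n/(\eps^2k))$ queries and adds at most one element. Write $x=f(O\cap Z)$ and $y=f(O\cup Z)$, and recall that $q^{-1}=1-1/r$.

\paragraph{One iteration.}
Given $S_i$, let $M=M_1\cup\dots\cup M_b$, where $M_j$ is the set that the algorithm would find if it drew block $j$. Each element of $M$ is selected with probability exactly $1/(bm)=1/r$. So, for every set $C$,
\begin{equation}\label{eq:step}
\E{f(S_{i+1}\cup C)\mid S_i}=f(S_i\cup C)+\frac1r\sum_{u\in M}f(u\mid S_i\cup C).
\end{equation}
We use this identity twice. First, by~\eqref{eq:basic} and non-negativity, the sum in~\eqref{eq:step} is at least $-f(S_i\cup C)$. Hence,
\begin{equation}\label{eq:decay}
\E{f(S_{i+1}\cup C)}\ge q^{-1}\,\E{f(S_i\cup C)}.
\end{equation}
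Second, take $C=\emptyset$. Since $O$ is balanced, $O\cap U_i\cap\cN_j$ is a candidate for $M_j$. The sum in~\eqref{eq:step} is therefore at least $\sum_{u\in O\cap U_i}f(u\mid S_i)\ge f(S_i\cup(O\cap U_i))-f(S_i)$. Setting $h_i=\E{f(S_i\cup(O\cap U_i))}$, we obtain $\E{f(S_{i+1})}\ge q^{-1}\E{f(S_i)}+h_i/r$. Multiply by $q^i$ and sum over $i$. The sum telescopes, and $f(S_0)\ge0$ gives
\begin{equation}\label{eq:progress}
Q\cdot\E{f(S_r)}\ge\frac1r\sum_{i=0}^{r-1}q^ih_i .
\end{equation}

\paragraph{The effect of avoiding $Z$.}
Let $i\le s$ and $C\in\{O\setminus Z,\,O\}$. Since $S_i$ is disjoint from $Z$, the sets $S_i\cup C$ and $O\cup Z$ have intersection $C$ and union $S_i\cup O\cup Z$. Submodularity, followed by $i$ applications of~\eqref{eq:decay} to the set $O\cup Z$, gives
\begin{equation}\label{eq:guide}
\E{f(S_i\cup C)}\ \ge\ f(C)-y+\E{f(S_i\cup O\cup Z)}\ \ge\ f(C)-y+q^{-i}y .
\end{equation}
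For $i<s$, we apply~\eqref{eq:guide} with $C=O\setminus Z$. Submodularity and non-negativity give $f(O\setminus Z)\ge f(O)-x$, so
\[
q^ih_i\ \ge\ q^i\bigl(f(O)-x-y\bigr)+y .
\]
For $i\ge s$, we apply~\eqref{eq:decay} $i-s$ times and then~\eqref{eq:guide}, both with $C=O$, to get
\[
q^ih_i\ \ge\ q^s\,\E{f(S_s\cup O)}\ \ge\ q^s\bigl(f(O)-y\bigr)+y .
\]
Substituting the last two bounds into~\eqref{eq:progress} yields
\[
Q\cdot\E{f(S_r)}\ \ge\ A\bigl(f(O)-x-y\bigr)+B\bigl(f(O)-y\bigr)+y ,
\]
which is the inequality of the theorem. \qed

\end{document}
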